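# The directed polymer with discrete energies: trees on which the oscillations disappear

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the discrete random energy model, the order one part of the free energy and the overlaps oscillate with the system size. Similar oscillations have been seen numerically for the directed polymer on a tree. We show that they do not occur on all trees. For any bounded integer bond energies, and any mean branching number giving a freezing transition, we construct a Galton–Watson tree on which the oscillations of the average ground state energy, and of the average free energy and overlaps in the frozen phase, cancel exactly. Its offspring law has a finite moment of some order larger than one, but infinite variance. On the other hand, oscillating trees are dense among those of bounded degree. At low enough temperature, the one step replica value of the overlap is wrong on all these trees.

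## 1. Introduction

The directed polymer on a tree was introduced by Derrida and Spohn [1], who predicted that it freezes like the random energy model and has the same overlaps. For energies which do not lie on a lattice, this picture is now rigorous [2–6].

Derrida and Mottishaw [7, 8] found that integer energies behave differently. In the discrete random energy model (DREM), the overlaps and the order one part of the free energy oscillate as the size grows, and the usual replica formula for the overlaps fails. Figure 3 of [7] shows that the ground state energy of a polymer on the binary tree also oscillates, with a much smaller amplitude. Our goal is to see how far these findings extend to trees.

We consider a tree in which each vertex has, independently, $K$ children, and we write $f(u)=\langle u^K\rangle=\sum_j f_ju^j$. The bonds carry independent copies of an energy $\epsilon$. Throughout the paper we assume:

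- **(H1)** $K\ge1$, $m=\langle K\rangle>1$, and $\langle K^{1+\delta}\rangle<\infty$ for some $\delta\in(0,1]$.
- **(H2)** $\epsilon$ takes finitely many integer values, whose differences have greatest common divisor 1. The smallest value has probability less than $1/m$.

With $\Psi(\beta)=\log\langle e^{-\beta\epsilon}\rangle$, the last condition ensures that $\beta_c\Psi'(\beta_c)-\Psi(\beta_c)=\log m$ has a solution $\beta_c>0$. We set

$$\epsilon_c=-\Psi'(\beta_c),\qquad \ell_N=\frac{3}{2\beta_c}\log N,\qquad x_N=N\epsilon_c+\ell_N. \tag{1}$$

A configuration $\mathcal C$ is a path from the root, and its energy $E(\mathcal C)$ is the sum of the energies of its $|\mathcal C|$ bonds. The ground state energy, the partition function and the overlaps are

$$M_N=\min_{|\mathcal C|=N}E(\mathcal C),\qquad Z_N=\sum_{|\mathcal C|=N}e^{-\beta E(\mathcal C)},\qquad Y_k=\sum_{|\mathcal C|=r}\left(\frac{Z_N(\mathcal C)}{Z_N}\right)^k,$$

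where $Z_N(\mathcal C)$ is the contribution of the paths which begin with $\mathcal C$. Thus $Y_k$ is the probability that $k$ copies share their first $r$ steps. For overlaps, limits always mean $N\to\infty$ followed by $r\to\infty$, and $o(1)$ means $\lim_r\limsup_N|\cdot|=0$. One step replica symmetry breaking predicts, for $\beta>\beta_c$,

$$\langle Y_2\rangle\to1-\beta_c/\beta. \tag{2}$$

In section 2 we will see that $\langle M_N\rangle-x_N$ is, up to $o(1)$, a function of $x_N$ of period 1. We call $\mathcal A$ the difference between its maximum and its minimum. Our main result, proved in section 3, is that this function can be constant.

**Theorem 1.** *Fix $m>1$ and an energy law satisfying (H2).*

*(a) For each $J\ge1$ there is an offspring law with mean $m$, satisfying (H1), for which the first $J$ moments of $M_N-x_N$ converge. For this law, $\langle\log Z_N\rangle+\beta x_N$ and all the $\langle Y_k\rangle$ converge at every $\beta>\beta_c$.*

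*(b) For each set $\mathcal Q$ of positive integers there is an offspring law with mean $m$, satisfying (H1), for which the harmonics present in the periodic function are exactly those of $\mathcal Q$.*

The laws we construct have infinite variance. The theorem applies to the parameters of Figure 3 of [7]: $m=2$, and $\epsilon=0$ with probability $p=0.1$, $\epsilon=1$ otherwise. Section 4 gives results in the opposite direction.

**Theorem 2.** *Assume (H1) and (H2).*

*(a) One has $\mathcal A\ge\max_{0\le u\le1}[u-f(u)]-(\langle\epsilon\rangle-\epsilon_c)$. In particular $\mathcal A>0$ on the binary tree with energies $0,1$ when $0<p\le1/200$.*

*(b) Every bounded offspring law is a limit of bounded offspring laws, with the same mean, for which $\mathcal A>0$.*

Both behaviours therefore occur for every choice of $m$ and $\Psi$. Section 5 shows that removing the oscillations does not restore (2).

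**Theorem 3.** *For every model satisfying (H1) and (H2) there is $c>0$ such that $\liminf\langle Y_2\rangle\le1-c$ for all large $\beta$. Hence (2) fails at all sufficiently low temperatures.*

The closest earlier work concerns the periodic form of the limit. Bramson, Ding and Zeitouni [9] indicate how to obtain it for the minimum of a lattice branching random walk when $K$ has finite variance. Drmota [10] and Corre [11] study it for binary search trees and the Yule tree, and [11] asks whether the periodic functions found there are constant. We do not claim this form as new, but we derive it because we need it under (H1) and at positive temperature.

Our construction uses two known ideas. Adding a uniform variable removes the oscillations caused by rounding (see [12]). One can also choose a travelling wave first and look for its equation afterwards (see [13]). The difficulty is to make that equation come from a tree.

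## 2. How to calculate the energy and the overlaps on a tree

We write $b=\beta_c$, $F(y)=1-f(1-y)$, $S=\epsilon_c-\epsilon$ and $\bar\varphi(x)=\langle\varphi(x+S)\rangle$. The letters $c,C$ denote positive constants. By the definitions of $\beta_c$ and $\epsilon_c$,

$$m\langle e^{bS}\rangle=1,\qquad\langle Se^{bS}\rangle=0. \tag{3}$$

We use two known facts, both valid on a lattice. First [14–16], with $V(\mathcal C)=b(E(\mathcal C)-|\mathcal C|\epsilon_c)$, almost surely as $r\to\infty$

$$\sum_{|\mathcal C|=r}e^{-V(\mathcal C)}\to0,\qquad\sum_{|\mathcal C|=r}V(\mathcal C)e^{-V(\mathcal C)}\to D\in(0,\infty). \tag{4}$$

In particular $\min_{|\mathcal C|=r}V(\mathcal C)\to\infty$. Second [17, Theorem 4.1 and Lemma 4.2],

$$c(1+y)e^{-y}\le P(M_N\le x_N-y/b)\le C(1+y)e^{-y}. \tag{5}$$

The upper bound holds for all $N\ge1$ and $y\ge0$. The lower bound holds for $N\ge N_0$ and $0\le y\le\sqrt N$.

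This section proves three formulas. The first is

$$\langle M_N\rangle=x_N+\text{const}+\frac1b\sum_{q\ne0}\Gamma\!\left(\frac{2i\pi q}b\right)\Phi_q\,e^{2i\pi q(x_N-x^*)}+o(1),\qquad\Phi_q=\big\langle D^{-2i\pi q/b}\big\rangle, \tag{6}$$

where $x^*$ is a constant. The other two hold for $\beta>b$:

$$\langle\log Z_N\rangle=-\beta x_N+\frac\beta b\langle\log D\rangle+\Big\langle\Lambda\Big(x_N-\frac{\log D}b\Big)\Big\rangle+o(1), \tag{7}$$

$$\langle Y_k\rangle=\Big\langle\mathcal Y_k\Big(x_N-\frac{\log D}b\Big)\Big\rangle+o(1). \tag{8}$$

The functions $\Lambda$ and $\mathcal Y_k$ are continuous and have period 1.

Every point of the circle is a limit point of $x_N$ modulo 1, because $\ell_N\to\infty$ and $\ell_{N+1}-\ell_N\to0$. So $\langle M_N\rangle-x_N$ converges if and only if $\Phi_q=0$ for all $q\neq0$. This says that $b^{-1}\log D$ is uniform modulo 1, and then the periodic terms of (7) and (8) are constant too. The DREM has the same series (6) with $D=1$, so the amplitude on a tree never exceeds that of the DREM with the same $\beta_c$.

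### 2.1. The recursion and its tails

For integer $\nu$, both $v^*_N(\nu)=P(M_N\le\nu)$ and $v_N(\nu)=1-\langle\exp(-te^{\beta\nu}Z_N)\rangle$, with $t>0$, solve

$$v_N(\nu)=F\big(\langle v_{N-1}(\nu-\epsilon)\rangle\big). \tag{9}$$

The function $F$ is increasing and concave, and $F(0)=0$. By induction, if an initial condition is bounded by a sum of initial conditions, the same bound holds at all times. Likewise $v_0\ge\eta v_0^*$, with $\eta\le1$, implies $v_N\ge\eta v_N^*$.

Put $w=x_N-\nu$, and let $v^\eta_N$ start from $\eta1_{\nu\ge0}$. We claim that

$$v_N^\eta(\nu)\le C\omega(\eta)(1+w_+)e^{-bw},\qquad\omega(\eta)=\eta\log^4(e/\eta). \tag{10}$$

By (5) it suffices to treat small $\eta$. Take $y=\log(c/\eta)$, $n=\max(N_0,\lceil y^2\rceil)$ and $l=\lfloor x_n-y/b\rfloor$. Then $v_n^*(l)\ge\eta$, so $v^\eta_N(\nu)\le v^*_{N+n}(\nu+l)$. Since $\nu+l\le x_{N+n}-w-y/b+\ell_n$, the upper bound in (5) gives (10).

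For $v_0(\nu)=1-\exp(-te^{\beta\nu})$ with $\beta>b$, we use $v_0\le1_{\nu\ge0}+\sum_{j\ge1}v_0(-j)1_{\nu\ge-j}$ and obtain

$$v_0(0)\,v_N^*(\nu)\le v_N(\nu)\le v_N^*(\nu)+C(1+w_+)e^{-bw}\sum_{j\ge1}e^{bj}\omega(v_0(-j)). \tag{11}$$

The sum converges, and $C$ depends neither on $t$ nor on $\beta$.

For the other tail, let $\epsilon_+$ be the largest bond energy. Cutting the tree at depth $j\le N-N_0$ gives

$$P(M_N>x_{N-j}+j\epsilon_+)\le f^{\circ j}(1-c).$$

This decays exponentially in $j$, and $M_N\le N\epsilon_+$ always holds. As $Z_N\ge e^{-\beta M_N}$, we conclude that $M_N-x_N$ and $\log Z_N+\beta x_N$ have exponential tails on both sides, uniformly in $N$.

### 2.2. Convergence to the travelling wave

Let $v_N$ be either of the two solutions above. We first show that there are constants $A$ and $C$ such that, for every $R$,

$$\limsup_{N\to\infty}\ \sup_{1\le w\le R}\big|e^{bw}v_N(\nu)-Abw\big|\le C. \tag{12}$$

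As for the Fisher–KPP equation [18], we compare (9) with a linear diffusion. Put $z=N\epsilon_c-\nu=w-\ell_N$ and $h_N(z)=e^{bz}v_N(\nu)$. Let $\mathsf P_n$ be the $n$-step law of the walk whose step equals $s$ with probability $me^{bs}P(S=s)$. This walk is centred by (3).

Since $0\le my-F(y)\le Cy^{1+\delta}$, equations (5), (9) and (11) give

$$h_N=\mathsf P_1*h_{N-1}-s_N,\qquad0\le s_N(z)\le CN^{-3/2}e^{-c|z+\ell_N|}. \tag{13}$$

With $s_0=-h_0$, which also decays exponentially, this means $h_N=-\sum_{j=0}^N\mathsf P_{N-j}*s_j$.

The local limit theorem [19, Chapter VII] gives, uniformly in $z\in n\epsilon_c+\mathbb Z$,

$$\mathsf P_n(z)=\sum_{i=0}^2n^{-(1+i)/2}q_i(z/\sqrt n)+O(n^{-2}).$$

Here $q_0$ is a centred Gaussian density, $q_1$ and $q_2$ are polynomial multiples of $q_0$, and $q_1$ is odd.

For bounded $w$ it follows that $\sqrt N\,h_N(z)\to-q_0(0)\sum_{j,z'}s_j(z')$. Indeed dominated convergence applies to the terms $j\le N/2$, and the other terms contribute $O(1/N)$ to $h_N$. But $h_N(z)=O(N^{-3/2})$ for bounded $w$. The total sum therefore vanishes, and by (13)

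$$\sum_{j\le N/2}\sum_{z'}s_j(z')=O(N^{-1/2}). \tag{14}$$

Now let $1\le w\le R$, $d=\lfloor2w\rfloor/2$ and $z_0=z-d=-\ell_N+O(1)$. With $\Delta_n(a)=\mathsf P_n(a+d)-\mathsf P_n(a-d)$,

$$h_N(z)-h_N(z-2d)=-\sum_{j=0}^N\sum_{z'}s_j(z')\,\Delta_{N-j}(z_0-z'), \tag{15}$$

and $0\le h_N(z-2d)\le N^{-3/2}$. Taylor expansion of the $q_i$ around $\pm d/\sqrt n$, and around $0$, gives respectively

$$|\Delta_n(a)|\le C(1+a^2)\Big[n^{-3/2}+n^{-1}\min\Big(\frac d{\sqrt n},\frac{\sqrt n}d\Big)\Big], \tag{16}$$

$$\Delta_n(a)=2d\,\big[aq_0''(0)+q_1'(0)\big]n^{-3/2}+O_R\big((1+|a|)^3n^{-2}\big). \tag{17}$$

The sum over $n\ge1$ of the bracket in (16) is bounded uniformly in $d$, and $|\Delta_0|\le1$. So the terms $j>N/2$ of (15) total at most $CN^{-3/2}$, with $C$ independent of $R$.

For $j\le N/2$ we use (17). The remainders, and the replacement of $N-j$ by $N$, cost $O_R(N^{-2}\log^3N)$. By (14) the term containing $z_0q_0''(0)+q_1'(0)$ is $o(N^{-3/2})$. What remains is $(Abd+o(1))N^{-3/2}$, where

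$$Ab=2q_0''(0)\sum_{j,z'}z's_j(z').$$

This series converges absolutely by (13), and (12) is proved. We write $A^*$ for the constant of $v^*$, and $A(t)$ for that of $v$. Both are positive, by (5) and (11).

We finish with the argument of Lalley and Sellke [20]. One has

$$1-v_N(\nu)=\Big\langle\prod_{|\mathcal C|=r}\big[1-v_{N-r}(\nu-E(\mathcal C))\big]\Big\rangle.$$

Take a subsequence along which $x_N-\nu_N\to w\in\mathbb R$. Almost surely, for large $r$, (12) applies to every factor. As $N\to\infty$ that factor is $1-(AV(\mathcal C)+O(1))e^{-V(\mathcal C)-bw}$. Letting $r\to\infty$ and using (4), we get

$$v_N(\nu_N)\to1-\big\langle\exp(-ADe^{-bw})\big\rangle. \tag{18}$$

Define the wave $g(x)=1-\langle\exp(-De^{bx})\rangle$. By (4), $D=\sum_{|\mathcal C|=r}e^{-V(\mathcal C)}D_{\mathcal C}$, where the $D_{\mathcal C}$ are independent copies of $D$. This identity, (12), (18) and the tail bounds give

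$$g=F(\bar g),\qquad g(x)=(b|x|+O(1))e^{bx}\ \ (x\to-\infty),\qquad1-g(x)\le Ce^{-cx}. \tag{19}$$

The middle estimate implies $\langle(1-e^{-sD})^2\rangle=O(s)$ as $s\to0$. Hence $P(D>z)\le C/z$.

### 2.3. The three formulas

The wave $g$ is the distribution function of $T=b^{-1}\log(\mathsf e/D)$, where $\mathsf e$ is an independent standard exponential variable. Thus

$$\langle e^{bsT}\rangle=\Gamma(1+s)\langle D^{-s}\rangle,\qquad s\in i\mathbb R. \tag{20}$$

Put $x^*=b^{-1}\log A^*$ and $y=x_N-x^*$. By (18) and the tail bounds, each moment of $M_N-y$ differs by $o(1)$ from that of $\lceil y+T\rceil-y$. Averaging the Fourier series $\lceil x\rceil-x=\frac12+\sum_{q\ne0}e^{2i\pi qx}/(2i\pi q)$ gives (6).

At positive temperature, shifting $\nu$ by one shows that $A(te^\beta)=e^bA(t)$. For each $w$, the right side of (18) is a pointwise limit of Bernstein functions of $t$. After division by $bwe^{-bw}$, it tends to $A(t)$ as $w\to\infty$, by (19). Finite pointwise limits of Bernstein functions are Bernstein functions [21].

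There is therefore a process $\mathcal Z(s)$ with stationary independent increments such that $\langle e^{-t\mathcal Z(s)}\rangle=e^{-sA(t)}$. By the scaling relation it is finite, strictly increasing, and moves only by jumps. Equation (18) says that $e^{\beta\nu_N}Z_N$ converges in law to $\mathcal Z(De^{-bw})$, which is the lattice analogue of [4]. With the tail bounds this gives (7), where

$$\Lambda(y)=\beta y+\langle\log\mathcal Z(e^{-by})\rangle.$$

In the same way, the variables $e^{\beta\nu_N}Z_N(\mathcal C)$, $|\mathcal C|=r$, converge jointly to the increments of $\mathcal Z$ over consecutive intervals of lengths $e^{-bw-V(\mathcal C)}D_{\mathcal C}$. These intervals partition $[0,De^{-bw}]$. Their largest length tends to zero in probability as $r\to\infty$, by (4) and $P(D>z)\le C/z$.

Finitely many jumps carry all but an arbitrarily small part of $\mathcal Z(D)$, and a fine partition separates them. So the sum of the $k$-th powers of the increments tends to that of the jumps, uniformly in $w\in[0,1]$. This gives (8), where $\mathcal Y_k(y)$ is the average overlap of the Poisson process of jumps on $[0,e^{-by}]$. By the formula of [7, section 2],

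$$\mathcal Y_k(y)=\frac{(-1)^{k-1}}{(k-1)!}\int_0^\infty dt\;t^{k-1}e^{-by}A^{(k)}(t)\exp\big[-e^{-by}A(t)\big]. \tag{21}$$

The scaling relation shows that $\Lambda$ and $\mathcal Y_k$ have period 1.

## 3. Trees without oscillations

We now fix $m$ and the energy law. This fixes $b$ and $S$, but leaves $f$ free. Theorem 1 will follow from an exact formula.

**Proposition.** *Let $U$ be a bounded real random variable. For every large enough integer $n$ there is an offspring law with mean $m$, satisfying (H1), for which*

$$\langle D^{-s}\rangle=\langle e^{bU}\rangle^s\,\langle e^{-bsU}\rangle\,\frac{\Gamma(n+ns)\,\Gamma(1-ns)}{\Gamma(n)\,\Gamma(2+s)},\qquad s\in i\mathbb R. \tag{22}$$

In this section the constants $c,C$ do not depend on $n$, and $U$ is independent of $S$.

### 3.1. The choice of the wave

Define three strictly increasing distribution functions

$$g_0(x)=\big(1+e^{-bx/n}\big)^{-n},\qquad g_1(x)=b\int_0^\infty e^{-bs}g_0(x+s)\,ds,\qquad G(x)=\langle g_1(x+U)\rangle. \tag{23}$$

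We *define* $F$ on $(0,1)$ by $F(\bar G(x))=G(x)$, and put $f(u)=1-F(1-u)$. We must show that $f$ is a power series with nonnegative coefficients.

Let $h(x)=e^{-bx}g_1(x)$. Direct differentiation gives

$$h'=-be^{-bx}g_0,\qquad h''=b^2e^{-bx}g_0^{1+1/n}.$$

Since $h'(-\infty)=-b$,

$$G(x)\sim\langle e^{bU}\rangle\,b|x|e^{bx}\qquad(x\to-\infty). \tag{24}$$

By (3) and Taylor's formula, $m\langle e^{bS}h(x+S)\rangle-h(x)$ is the integral of $h''(x+s)$ against a nonnegative kernel of compact support. Averaging over $U$, we obtain

$$m\bar G(x)-G(x)=\int g_0(x+s)^{1+1/n}\,\lambda(ds), \tag{25}$$

where $\lambda$ is a finite nonzero positive measure of compact support, independent of $n$.

Introduce $\zeta=\log(1+e^{-bx/n})$ and $\theta=1-e^{-\zeta}$. Then

$$g_0(x+s)=e^{-n\zeta}e_n(\theta,s),\qquad e_n(\theta,s)=\big[1-\theta(1-e^{-bs/n})\big]^{-n}.$$

As $n\to\infty$, $e_n(\theta,s)\to e^{b\theta s}$ uniformly for bounded complex $\theta$ and bounded $s$. Taking $\theta$ as the integration variable in (23) gives

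$$g_1(x)=e^{-n\zeta}a_n,\qquad a_n=\int_0^1\frac{nv^{n-1}\,dv}{1-v+ve^{-\zeta}}.$$

We also have $g_1(x+s)=e^{bs}\big[g_1(x)-b\int_0^se^{-bs'}g_0(x+s')\,ds'\big]$. Together with (25), this gives

$$\bar G=e^{-n\zeta}P_n,\qquad m\bar G-G=e^{-(n+1)\zeta}Q_n, \tag{26}$$

where

$$P_n=\langle e^{b(U+S)}\rangle\,a_n-\Big\langle b\int_0^{U+S}e^{b(U+S-s)}e_n(\theta,s)\,ds\Big\rangle,\qquad Q_n=\int\frac{\lambda(ds)}{[1-\theta(1-e^{-bs/n})]^{n+1}}.$$

The second term of $P_n$ is bounded, together with its derivative, on bounded sets of $\theta$. As $n\to\infty$,

$$P_n\to\frac{\langle e^{b\theta(U+S)}\rangle}{1-\theta},\qquad Q_n\to Q(\theta)=\int e^{b\theta s}\lambda(ds).$$

The convergence is locally uniform, in $\mathbb C\setminus[1,\infty)$ for $P_n$ and in $\mathbb C$ for $Q_n$. The same calculation without $S$ gives $e^{n\zeta}G\to\langle e^{b\theta U}\rangle/(1-\theta)$.

### 3.2. The analytic continuation

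Let $\Omega_\rho=\{\operatorname{Re}\zeta>-\rho,\ |\operatorname{Im}\zeta|<\rho\}$. For $\zeta\in\Omega_\rho$, the point $\theta$ lies within $O(\rho)$ of $[0,1]$. Fix $\rho<1$ so small that $Q(\theta)$ and $\langle e^{b\theta(U+S)}\rangle$ are bounded away from zero there.

We claim that for large $n$ the functions $P_n,Q_n$ have no zeros in $\Omega_\rho$, and that $L_n=\zeta+\log P_n-\log Q_n$ satisfies

$$|(\log P_n)'|+|L_n'|\le C\ \text{ in }\Omega_\rho,\qquad L_n'\ge c\ \text{ on }(-\rho,\infty). \tag{27}$$

Primes denote derivatives in $\zeta$. Note that $e^{-L_n}=m-G/\bar G$ by (26).

Consider first $\operatorname{Re}\zeta\ge R$. The denominator in $a_n$ has argument less than $\rho$ in absolute value, and modulus at least $|ve^{-\zeta}|$. It follows that

$$\left|\frac{a_n'}{a_n}\right|\le\frac1{\cos\rho},\qquad|a_n|\ge\frac{\cos\rho}{(n+1)^{-1}+e^{-R}},$$

where the second bound uses Jensen's inequality. For $R$ and $n$ large the first term of $P_n$ therefore dominates, and

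$$(\log P_n)'=a_n'/a_n+O(e^{-R}+1/n).$$

Moreover $(\log Q_n)'=O(e^{-R})$, because $\theta'=e^{-\zeta}$. On the real axis $a_n'/a_n\ge0$. We can thus fix $R$ so that (27) holds in this region, with $c=1/2$.

In the remaining region $\operatorname{Re}\zeta\le R$, the functions $P_n,Q_n$ and their derivatives converge uniformly, and the limits of $P_n,Q_n$ have no zeros. Also

$$e^{-L_n}\to m-\frac1{\langle e^{b\theta S}\rangle}.$$

By (3), the strictly convex function $\langle e^{b\theta S}\rangle$ reaches its minimum $1/m$ at $\theta=1$. For real $\theta<1$ the limit above is therefore positive and has a strictly negative derivative. This proves (27).

Next put $\xi=\zeta-n^{-1}\log P_n$, so that $\bar G=e^{-n\xi}$. This map is real on the real axis and vanishes at $0$. It satisfies $|\xi'-1|\le C/n$ on the convex set $\Omega_\rho$, so it is injective.

Its image contains $\Omega_{\rho/2}$. To see this, take $\xi_0\in\Omega_{\rho/2}$ and a real $\zeta_0$ with $\xi(\zeta_0)=\operatorname{Re}\xi_0$. Then $\zeta\mapsto\zeta-\xi(\zeta)+\xi_0$ is a contraction of the closed disc of radius $\rho/4$ centred at $\zeta_0+i\operatorname{Im}\xi_0$.

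Write $L(\xi)=L_n(\zeta)$. We have shown that

$$F(y)=y\big[m-e^{-L(\xi)}\big],\qquad\xi=-\frac{\log y}n, \tag{28}$$

where $L$ is analytic in $\Omega_{\rho/2}$, real on the real axis, and $e^{-L(0)}=m-1$. By (27) and Cauchy's estimate,

$$|L'|+|L''|\le C\ \text{ in }\Omega_{\rho/4},\qquad L'\ge c\ \text{ on the real axis}. \tag{29}$$

### 3.3. The offspring probabilities are positive

By (28),

$$f(u)=u+H(1-u),\qquad H(y)=y\big[e^{-L(\xi)}-e^{-L(0)}\big].$$

Fix $Y>3$. For large $n$, the function $H$ is analytic in the disc $|y|\le Y$ cut along the negative axis. It extends continuously to both sides of the cut and tends to $0$ at $y=0$.

In particular $f$ is analytic in the unit disc, with $f_0=H(1)=0$ and $f_1=1-H'(1)=1-O(1/n)>0$. For $j\ge2$ we wrap Cauchy's contour around the cut, as in singularity analysis [22]:

$$f_j=\frac1\pi\int_0^Y\frac{\operatorname{Im}H(-t-i0)}{(1+t)^{j+1}}\,dt+\frac1{2i\pi}\oint_{|u-1|=Y}\frac{H(1-u)}{u^{j+1}}\,du. \tag{30}$$

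On the cut, $\xi=(-\log t+i\pi)/n$. By (29),

$$\operatorname{Im}L(\xi)=\frac\pi nL'\Big(-\frac{\log t}n\Big)+O(n^{-2})\in\Big[\frac cn,\frac Cn\Big].$$

Hence $\operatorname{Im}H(-t-i0)=te^{-\operatorname{Re}L}\sin(\operatorname{Im}L)$ is positive along the whole cut. For $t\le1$ we also have $e^{-\operatorname{Re}L}\ge ct^{C/n}\ge ct$. The first term of (30) is thus at least

$$\frac cn\int_0^1\frac{t^2\,dt}{(1+t)^{j+1}}\ge\frac{c'}{nj^3}.$$

On the circle, $|\xi|\le(\log Y+\pi)/n$, so $|H|\le CY\log Y/n$. Altogether

$$f_j\ge\frac1n\left[\frac{c'}{j^3}-\frac{CY^2\log Y}{(Y-1)^{j+1}}\right]. \tag{31}$$

Here $c'$ and $C$ do not depend on $Y$, provided $n$ is large enough in terms of $Y$. Choose $Y$ so large that the bracket is positive for every $j\ge2$, and then choose $n$. All the $f_j$ with $j\ge1$ are then positive.

By (28) and (29), for $0<y\le1$,

$$c\,y^{1+C/n}\le f(1-y)-1+my\le C\,y^{1+c/n}.$$

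So $f$ is a probability generating function with mean $m$. The middle expression equals $\langle(1-y)^K-1+Ky\rangle$, which is at least $\frac y2\langle K1_{K\ge2/y}\rangle$. The upper bound therefore gives (H1) for any $\delta<c/n$. The lower bound shows that the variance is infinite.

### 3.4. The law of $D$

On the tree just constructed, iterating $G=F(\bar G)$ gives

$$1-G(x)=\Big\langle\prod_{|\mathcal C|=r}\big[1-G(x-V(\mathcal C)/b)\big]\Big\rangle.$$

Letting $r\to\infty$ and using (4) and (24), we find $1-G(x)=\langle\exp(-\langle e^{bU}\rangle De^{bx})\rangle$. So $G$ is the distribution function of $T-b^{-1}\log\langle e^{bU}\rangle$.

By (23) it is also the distribution function of $T_0-\mathsf e/b-U$, where the three terms are independent and $T_0$ has distribution function $g_0$. A beta integral gives

$$\langle e^{bsT_0}\rangle=\Gamma(n+ns)\Gamma(1-ns)/\Gamma(n).$$

With (20) this proves (22). ∎

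**Proof of Theorem 1.** By (22), $\Phi_q$ vanishes if and only if $\langle e^{2i\pi qU}\rangle$ does. For (b), take $U$ with density $1+\sum_{q\in\mathcal Q}2^{-q}\cos2\pi qx$ on $[0,1]$, and use (6).

For (a), let $U$ be a sum of $J$ independent uniform variables on $[0,1]$. Then $\Phi_q=0$ for all $q\ne0$, so (7) and (8) give the statements at positive temperature.

For the moments, put $\varrho(x)=g(x)-g(x-1)$, which is the density of $T$ plus one more uniform variable. By (20) and (22), its Fourier transform has a zero of order $J+1$ at each nonzero multiple of $2\pi$. The $j$-th moment of $\lceil y+T\rceil-y$ is $\sum_\nu(\nu-y)^j\varrho(\nu-y)$. For $j\le J$, all the nonconstant Fourier coefficients of this function of $y$ vanish. By section 2.3 the first $J$ moments of $M_N-x_N$ converge. ∎

## 4. Trees with oscillations

### 4.1. A lower bound on the amplitude

Let $u_N(\nu)=P(M_N+\epsilon>\nu)$, with $\epsilon$ independent of $M_N$. Then $P(M_{N+1}>\nu)=f(u_N(\nu))$, so

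$$\langle M_{N+1}\rangle-\langle M_N\rangle=\langle\epsilon\rangle-\sum_\nu\big[u_N(\nu)-f(u_N(\nu))\big].$$

Every term of the sum is nonnegative. By (18), each number in $(0,1)$ is the limit of $u_N(\nu_N)$ along some subsequence. Keeping that single term, and using $x_{N+1}-x_N\to\epsilon_c$, proves the inequality of Theorem 2(a).

On the binary tree with energies $0,1$, the bound is positive when $\epsilon_c>3/4-p$. With $a=p+1/4$, this condition reads

$$a\log\frac ap+(1-a)\log\frac{1-a}{1-p}>\log2.$$

The left side is at least $\frac14\log\big(1+\frac1{4p}\big)-\frac14$. This exceeds $\log2$ for $p\le1/200$, since $51>16e$. ∎

### 4.2. Small changes of the offspring law

We now prove Theorem 2(b). Let $F_0$ come from a bounded offspring law, and let $g$ be its wave. We write $F[y,y']=(F(y)-F(y'))/(y-y')$. Every second divided difference $f[1,u,u']$ with $u,u'\in[0,1]$ is at least $P(K\ge2)$. For any offspring law we therefore have

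$$F(y)-yF[y,y']=yy'f[1,1-y,1-y']\ge P(K\ge2)\,yy'. \tag{32}$$

We need two maximum principles for a continuous solution of $\varphi-a\bar\varphi=\psi$, where $a(x)\ge0$.

(i) Suppose that $W>0$ is continuous, that $W>a\bar W$, and that $\varphi/W\to0$ at $\pm\infty$. Then $\sup|\varphi|/W\le\sup|\psi|/(W-a\bar W)$. This follows by evaluating the equation at a maximum of $|\varphi|/W$.

(ii) Suppose that $a\le\vartheta<1$ on $[x_1,\infty)$, that $\vartheta\langle e^{-\eta S}\rangle<1$ with $\eta>0$, and that $\varphi(+\infty)=0$. Then $|\varphi|\le Me^{-\eta x}$ with $M=C(\sup|\varphi|+\sup e^{\eta x}|\psi|)$. Indeed $|\varphi|-Me^{-\eta x}\le0$ for $x\le x_1$, and by the equation a positive maximum beyond $x_1$ would be at most $\vartheta$ times itself.

Since $F_0'(1)=P(K=1)<1$, we can fix $\vartheta,x_1,\eta$ so that (ii) applies to every $a$ uniformly close to $F_0'(\bar g)$, and so that $1-\bar g\le Ce^{-\eta x}$. Put

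$$\mathcal L\varphi=\varphi-F_0'(\bar g)\bar\varphi,\qquad\|\varphi\|=\sup\frac{|\varphi|}{\min(g,e^{-\eta x})},\qquad\|\psi\|'=\sup\frac{|\psi|}{\min(\bar g^2,e^{-\eta x})}.$$

Then (32), (i) with $W=g$, and (ii) give

$$\|\varphi\|\le C\|\mathcal L\varphi\|'\qquad\text{whenever }\varphi/g\to0\text{ at }\pm\infty. \tag{33}$$

Let $F_1$ come from another bounded law with mean $m$. The polynomial $\Delta=F_1-F_0$ is divisible by $y^2(1-y)$. Let $g_t$ be the wave of $F_0+t\Delta$, for small $t>0$. The difference $\varphi=g_t-g$ solves

$$\varphi-a\bar\varphi=t\Delta(\bar g),\qquad a=(F_0+t\Delta)[\bar g_t,\bar g],$$

and $\varphi/g_t\to0$ at $\pm\infty$ by (19).

By (32) and (i) with $W=g_t$, the finite number $M=\sup|\varphi|/g_t$ satisfies

$$M\le Ct\sup(\bar g/\bar g_t)\le Ct(1+M).$$

So $M=O(t)$, and (ii) gives $\|\varphi\|=O(t)$. It follows that $|a-F_0'(\bar g)|\le Ct\bar g$, and therefore

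$$\|\mathcal L(g_t-g)-t\Delta(\bar g)\|'=O(t^2). \tag{34}$$

Choose a continuous $\varphi_0$ of compact support with $\int\varphi_0e^{2i\pi x}dx=1$. The function $\mathcal L\varphi_0$ has compact support, and $\bar g$ is a homeomorphism from $\mathbb R$ onto $(0,1)$. By the Weierstrass theorem there is a polynomial $\Pi$, divisible by $y^2(1-y)$, for which $\|\Pi(\bar g)-\mathcal L\varphi_0\|'$ is as small as we wish.

We can write $\Pi=B(F_1-F_2)$, where $F_1,F_2$ come from bounded laws with mean $m$. It suffices to let the second law charge every point of a long enough interval $\{1,\dots,d\}$, and to take $B$ large.

Let $g_t^{(i)}$ be the wave of $(1-t)F_0+tF_i$. By (33) and (34), the norm $\|B(g_t^{(1)}-g_t^{(2)})/t-\varphi_0\|$ is small for small $t$. The weight in this norm is integrable, so

$$\Big|\int\big(g_t^{(1)}-g_t^{(2)}\big)e^{2i\pi x}dx\Big|\ge\frac t{2B}.$$

By integration by parts and (20), the two trees have different values of $\Phi_1$. For every small $t$, at least one of them has $\mathcal A>0$. ∎

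## 5. The overlaps and the replica prediction

Let $\mu(t)=tA'(t)/A(t)$. This is a periodic function of $\log t$, with period $\beta$ and mean $\mu_0=\beta_c/\beta$. If $A$ were a pure power, $\mu(t)$ would be the usual block size $\mu_0$. We will show that

$$\int_0^1\mathcal Y_2(y)\,dy=1-\frac1b\int_1^{e^\beta}\mu(t)^2\frac{dt}t=1-\mu_0-\frac1b\int_1^{e^\beta}\big(\mu(t)-\mu_0\big)^2\frac{dt}t. \tag{35}$$

By (8), this number is an upper bound for $\liminf\langle Y_2\rangle$ on every tree. On the trees of Theorem 1(a) it is the limit of $\langle Y_2\rangle$.

To obtain (35), cut the $t$ integral in (21) into periods and use $A(te^\beta)=e^bA(t)$. The sum over periods extends the $y$ integral to the whole line, and that integral is elementary. We are left with

$$\int_0^1\mathcal Y_2(y)\,dy=-\frac1b\int_1^{e^\beta}\frac{tA''(t)}{A(t)}\,dt.$$

Then (35) follows from $t^2A''/A=t\mu'+\mu^2-\mu$.

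It remains to bound $\int\mu^2\,dt/t$ from below. By (11) and (12),

$$A(t)\ge(1-e^{-t})A^*.$$

For $t\le1$ and $\beta\ge3b$, apply the upper bound of (11) to $te^\beta$ and use $\omega(\eta)\le C\sqrt\eta$. This gives

$$A(t)=e^{-b}A(te^\beta)\le e^{-b}\big(A^*+C\sqrt t\,\big),$$

with $C$ independent of $\beta$. So there is $t_0<1$, independent of $\beta$, such that $A(1/t_0)\ge e^{b/2}A(t_0)$.

For large $\beta$ the interval $[t_0,1/t_0]$ is shorter than a period. The Cauchy–Schwarz inequality then gives

$$\int_1^{e^\beta}\mu^2\frac{dt}t\ \ge\ \int_{t_0}^{1/t_0}\mu^2\frac{dt}t\ \ge\ \frac{b^2}{8\log(1/t_0)}.$$

Together with (35), this proves Theorem 3. ∎

## 6. Conclusion

In the DREM, the oscillations and the failure of the replica formula appear together. On trees they can be separated. Under (H1) and (H2), the formula (2) always fails at low enough temperature. The oscillations, however, depend on the full offspring law, and any set of their harmonics can be removed without changing $m$ or $\Psi$. In particular, no positive lower bound on their amplitude can be expressed through $m$ and $\Psi$ alone.

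The cancellation concerns averages. Since $M_N$ is an integer, the law of $M_N-x_N$ does not converge on any of these trees.

Two questions remain. We have not proved that the binary tree oscillates for every $p<1/2$, and the value $p=0.1$ simulated in [7] lies outside the range of Theorem 2(a). We also do not know whether complete cancellation is possible when $K$ is bounded, or even when it has finite variance.
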